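# The Limits of Multiple Experiments: Which Assumptions Identify the Joint Distribution of Potential Outcomes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Mao (2025) showed that $k$ two-arm trials identify the joint distribution of $k$-level potential outcomes when the trials share the transition law from the untreated to the treated outcome. We ask whether any other cross-trial assumption could do better. We study all assumptions that survive slight mixing of the trial populations, a class that includes every system of conditional invariances, support restrictions and rank conditions. Under a mild regularity condition, we obtain a sharp bound on the number of cross-world parameters they can identify. Unless almost every joint distribution is ruled out in advance, $k$ trials are necessary for two arms, and no number of trials suffices for three arms. All successful assumptions also have the same overidentifying equations. Without regularity, we find the optimal exponent of the estimation rate. Finally, we characterize the variables that can replace the untreated outcome in the transportability assumption. They include every Latin square, but only the two potential outcomes themselves give identification without exceptions.

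**Keywords:** Causal Inference, Data Fusion, Multi-Arm Trials, Overidentification, Transportability

## 1. Introduction

Harm rates, probabilities of causation and principal causal effects depend on the joint distribution of potential outcomes, whereas a randomized trial reveals only the marginals. One remedy is to exclude some response types, as monotonicity does (Hashimoto et al., 2026). Koch and Imai (2026) characterize the support restrictions that give identification from one experiment.

Wu and Mao (2025) take a route that excludes no response type. For an outcome with $k$ levels and a trial indicator $G$, they assume

$$Y^1\perp\!\!\!\perp G\mid Y^0,\qquad \operatorname{rank}\,\mathbb P(Y^0\mid G)=k. \tag{1}$$

The joint distribution then follows by regressing treated on untreated outcome frequencies across trials. This result needs $k$ trials and gives one arm a special role. It also concerns two arms only: their supplement shows that a sequential extension to three arms contradicts its own rank condition. We ask whether these are limitations of (1) or of multiple experiments as such.

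Our answer has three parts. First, we prove limits that apply to every regular assumption that is stable under mixing of trials. If the trials vary in $s$ of the $d$ observable directions, at most $s(d-s)$ cross-world parameters can be both free and identified. This covers the whole joint distribution only for two arms and $s=k-1$, which is the setting of (1). For continuously varying assumptions that admit every positive law, failure is extreme: almost disjoint joint distributions generate identical data. The same holds for those that treat two arms symmetrically.

Second, we determine the best estimation rate available when regularity is dropped. We also show that the overidentification test of Wu and Mao tests equations common to all successful assumptions.

Third, we classify the functions of $(Y^0,Y^1)$ that can replace $Y^0$ in (1), and we find the property that singles out (1) and its mirror image.

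Equality of transition parameters across populations was studied by Huitfeldt et al. (2018), and the resulting regression is that of Goodman (1953). Jiang et al. (2016) use a different invariance for principal effects, and Shahn and Madigan (2025) replace trials by subgroups. These papers analyze particular assumptions, while our results range over assumptions. Our classification uses two established ideas. Varying mixture weights reveal the span of the components (Henry et al., 2014), and prescribed zeros can locate the components within that span (Anderson and Rubin, 1956; see also Krone and Kubjas, 2021).

Section 2 fixes notation. Sections 3 and 4 treat identification and inference, and Section 5 gives the classification. Section 6 revisits the colon cancer example and Section 7 concludes. All proofs are in the Supplementary Material.

## 2. Setup

There are $m$ randomized trials with arms $a=0,\dots,J-1$ and an outcome in $\{0,\dots,k-1\}$, where $J,k\ge2$. The vector $(Y^0,\dots,Y^{J-1})$ takes values in a set $\Omega$ of size $k^J$. Let $\Delta$ be the simplex of laws on $\Omega$ and $P_g\in\Delta$ the law in trial $g$. We call $\mathbf P=(P_1,\dots,P_m)$ a *configuration*.

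Let $\mu(P)$ list the probabilities $P(Y^a=y)$ for all $a$ and all $y\ge1$. The numbers of marginal and cross-world parameters are

$$d=J(k-1),\qquad D=k^J-1-d.$$

We observe independent samples of size $n$ from every arm of every trial. The law of the data therefore depends only on the margins $\mu(\mathbf P)=(\mu(P_g))_g$. The *spread* of $\mathbf P$ is the dimension $s\le\min(m-1,d)$ of the affine hull of these $m$ points.

A *model* is a set $\mathcal M\subseteq\Delta^m$, consisting of the configurations that satisfy the analyst's assumptions and rank conditions. A *target* is a linear map $\tau$ of the joint law, such as the law itself or a list of harm rates. The model *identifies* $\tau$ if $\tau(\mathbf P)=(\tau(P_g))_g$ is a function of $\mu(\mathbf P)$ on $\mathcal M$.

Let $\mathcal L_s$ be the set of laws that occur in some configuration in $\mathcal M$ of spread $s$. The model *admits* the laws in $\bigcup_s\mathcal L_s$. It is *unrestrictive* if this union is not a Lebesgue null subset of $\Delta$. For $m\ge k$, model (1) admits every strictly positive law. Monotonicity admits only a null set.

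## 3. Nonparametric Identification

### 3.1. Basic Assumptions

For an $m\times m$ row-stochastic matrix $\Lambda$, let $\Lambda\mathbf P$ be the configuration whose $g$th law is $\sum_h\Lambda_{gh}P_h$.

**Assumption 1 (Stability under mixing).** For each $\mathbf P\in\mathcal M$, we have $\Lambda\mathbf P\in\mathcal M$ for all row-stochastic $\Lambda$ sufficiently close to the identity.

Assumption 1 says that the model remains true if a small random fraction of each trial's population is drawn from the other trials. It holds for any finite combination of the following:

- statements $U\perp\!\!\!\perp G\mid W$, where $U$ and $W$ are functions of the potential outcomes;
- common risk differences or risk ratios;
- support restrictions or linear inequalities imposed on every trial;
- rank conditions on a matrix whose $g$th row is a fixed linear function of $P_g$.

Indeed, mixing preserves the first three, and it multiplies a matrix of the fourth kind by the invertible matrix $\Lambda$. Assumption 1 generally fails for a common odds ratio or a parametric copula.

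**Condition 1 (Regularity).** At least one of the following holds.

(i) $\mathcal M$ is semialgebraic and identifies $\tau$.

(ii) Some estimator of $\tau(\mathbf P)$ has error $O_{\mathbb P}(n^{-1/2})$ at every $\mathbf P\in\mathcal M$.

A semialgebraic set is one described by finitely many polynomial equations and inequalities. All the models listed above are semialgebraic, so for them Condition 1 asks only for identification. Part (ii) allows arbitrary sets and requires no uniformity.

### 3.2. Identifiability of Cross-World Parameters

We write $\dim$ for Hausdorff dimension, which is the usual parameter count for semialgebraic sets.

**Theorem 1 (Dimension bound).** Under Assumption 1 and Condition 1, for every $s$ and every $\nu\in\mathbb R^d$,

$$\dim\{\tau(P):P\in\mathcal L_s,\ \mu(P)=\nu\}\le s(d-s),$$

$$\dim\{(\mu(P),\tau(P)):P\in\mathcal L_s\}\le d+s(d-s).$$

Under stability, the positions of the trials within their affine hull carry no information about how the target depends on the margins. Only the hull matters, and a hull through $\nu$ is described by $s(d-s)$ regression slopes. Too much variation among trials is therefore as harmful as too little.

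By Bernoulli's inequality,

$$1+d+s(d-s)=(s+1)(d+1-s)\le\Big(1+\frac{J(k-1)}2\Big)^2\le k^J, \tag{2}$$

with equality throughout only if $J=2$ and $s=k-1$. This gives the following converse to Theorem 2 of Wu and Mao (2025).

**Corollary 1.** Suppose Assumption 1 and Condition 1 hold with the joint law as target. Then $\mathcal L_s$ is null unless $J=2$ and $s=k-1$. In particular, an unrestrictive model needs $m\ge k$ trials when $J=2$, and none exists for any $m$ when $J\ge3$.

Thus (1) uses the fewest trials possible. Taking $k=4$, the four trials that Wu and Mao require for the joint law of a binary surrogate and a binary endpoint are also necessary.

**Example 1 (Pairwise harm rates).** With three arms and a binary outcome, $s(d-s)\le2$. Even the three pairwise rates $\mathbb P(Y^a=1,Y^b=0\mid G=g)$, $a<b$, cannot all be identified while remaining free given the margins.

**Example 2 (Support restrictions and sharpness).** If a model in Corollary 1 admits every law with support $E\subseteq\Omega$, then

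$$|E|\le(s+1)(d+1-s)\quad\text{for some }s\le m-1. \tag{3}$$

For $m=1$ this is $|E|\le1+J(k-1)$, which also follows from Corollary 1 of Koch and Imai (2026).

For binary outcomes, (3) is attained at each $1\le s\le J-1$. Let the arms be $s$ doses of one drug and $J-s$ doses of another, with monotone response to each drug. The response type is then determined by the numbers $N_1$ and $N_2$ of successful doses, so there are $(s+1)(J+1-s)$ types. The margins give the laws of $N_1$ and $N_2$. If $N_2\perp\!\!\!\perp G\mid N_1$ and $\mathbb P(N_1\mid G)$ has rank $s+1$, the regression of Wu and Mao identifies their joint law. This extends the monotonicity remedy suggested in their supplement.

### 3.3. The Extent of Non-identification

One might hope that a good assumption would still leave only a small identified set. We exclude this for assumptions that specify, continuously in $P$, how other trials may differ from a trial with law $P$.

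**Condition 2 (Continuous transport rule).** For some $s\le m-1$, there is a continuous map $P\mapsto L(P)$ from strictly positive laws to $s$-dimensional spaces of zero-sum vectors in $\mathbb R^\Omega$ such that:

(i) $\mathcal M$ contains every configuration sufficiently close to $(P,\dots,P)$ whose affine hull is $P+L(P)$;

(ii) $\mu$ is injective on $L(P)$.

For model (1), $L(P)$ consists of the zero-sum tables $h(y^0)P(y^0,y^1)$. Given (i), part (ii) is necessary for identification. When $J=2$, we call the rule *symmetric* if $L(P^\top)=L(P)^\top$, where transposition exchanges the arms.

**Theorem 2 (Maximal ambiguity).** Suppose Condition 2 holds, and let $0<\varepsilon<1$.

(a) Let $t$ be a prime with $(t-1)(s+1)(d+1-s)<k^J$. Then $\mathcal M$ contains $t$ configurations with identical margins, any two of which are at total variation distance greater than $1-\varepsilon$ in every trial.

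(b) If $J=2$ and the rule is symmetric, the same conclusion holds with $t=2$ for every $s$.

By (2), part (a) applies with $t=2$ unless $J=2$ and $s=k-1$. The allowed $t$ grows exponentially with the number of arms. A continuous rule that identifies every positive law must therefore have two arms, use at least $k$ trials, and treat the arms asymmetrically. All three features of (1) are forced.

## 4. Estimation and Inference

### 4.1. Estimation

Dropping Condition 1 evades Corollary 1, but at a cost in precision. Define

$$\gamma^*=\max_{0\le s\le\min(m-1,d)}\frac{s(d-s)}{D}.$$

**Theorem 3 (Optimal exponent).** Let $m\ge2$ and $\gamma>0$.

(a) Suppose an unrestrictive model satisfies Assumption 1, and some estimator of the joint laws has error $O_{\mathbb P}(n^{-\gamma/2})$ at each of its configurations. Then $\gamma\le\gamma^*$.

(b) For every $\gamma<\gamma^*$, such a model and estimator exist, and the model can be chosen to admit every strictly positive law.

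For two arms and $m\le k$, we have $\gamma^*=1-(k-m)^2/(k-1)^2$. For three arms and a binary outcome, the threshold rate is $n^{-1/4}$, however many trials there are. The models in (b) use space-filling maps and serve only to show that (a) is sharp.

### 4.2. Testing under Overidentification

By Corollary 1, discarding the configurations of spread other than $k-1$ removes only a null set of laws. The equations satisfied by the remaining configurations do not depend on the model.

**Theorem 4 (Common overidentifying equations).** Let $J=2$, and let $\mathcal M$ be an unrestrictive model satisfying the hypotheses of Corollary 1. A polynomial in the margins vanishes on all configurations in $\mathcal M$ of spread $k-1$ if and only if it vanishes on every $m$-tuple of points lying in a $(k-1)$-dimensional affine subspace of $\mathbb R^d$.

For a binary outcome, these equations say that the trials' pairs of untreated and treated risks are collinear. Given the rank condition, this is the null hypothesis of the $\chi^2_{m-2}$ test of Wu and Mao. A rejection thus counts against every model in Theorem 4, apart from exceptional null sets of laws. Collinearity itself favors none of these models over another, although their inequality constraints can differ.

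## 5. Extension to Other Conditioning Variables

We now take $J=2$. Wu and Mao note that the roles of $Y^0$ and $Y^1$ in (1) can be exchanged. We determine all the other possibilities. Let $\phi$ partition the $k\times k$ table $\Omega$ into nonempty classes $\Omega_1,\dots,\Omega_r$.

**Assumption 2 (Transportability given $\phi$).** $(Y^0,Y^1)\perp\!\!\!\perp G\mid\phi(Y^0,Y^1)$.

Equivalently, $P_g=\sum_uw_{gu}K_u$, where $w$ is row-stochastic and $K_u$ is a law on $\Omega_u$ shared by all trials.

View each cell as an edge joining its row to its column. For a set $S$ of classes, let $\kappa(S)$ be the number of connected components of the graph that their cells form on these $2k$ vertices. Isolated vertices count as components.

**Condition 3 (Connectivity).** There are $r=k$ classes, and $\kappa(S)\le k+1-|S|$ for every nonempty $S$.

We call a configuration *determined* if no other configuration satisfying Assumption 2 has the same margins.

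**Theorem 5 (Classification).** Under Assumption 2, the following hold.

(a) If Condition 3 fails, no strictly positive configuration is determined, for any number of trials.

(b) If Condition 3 holds, every class has $k$ cells. For almost every $(K_1,\dots,K_k)$, every configuration with $\operatorname{rank}w=k$ is determined.

The proof of (b) is constructive. Take the linear span of the trials' row and column sums, and intersect it with the space of row and column sums of tables supported on $\Omega_u$. The intersection is a line, which determines $K_u$.

**Example 3 (Natural scores).** The sum and the difference of $Y^0$ and $Y^1$ have $2k-1$ classes. Their minimum and maximum have classes of unequal size. None of these can replace $Y^0$.

**Example 4 (Latin squares).** Suppose each class meets each row and each column once. Any $j$ classes form a $j$-regular bipartite graph, so $\kappa\le k/j\le k+1-j$. Hence every Latin square satisfies Condition 3, including the symmetric choice $\phi=Y^0+Y^1\bmod k$. For $k=2$, exactly three partitions qualify: those by $Y^0$, by $Y^1$, and by $\mathbb I(Y^0\ne Y^1)$.

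Theorem 5(b) has an exceptional set, whereas the theorem of Wu and Mao has none. This difference characterizes their assumption.

**Theorem 6 (Uniqueness).** Let $m\ge r$. The model defined by Assumption 2 and $\operatorname{rank}w=r$ identifies the joint law if and only if $\phi$ is the partition by $Y^0$ or the partition by $Y^1$.

## 6. Application to the Adjuvant Colon Clinical Trials

For five-year survival, Wu and Mao estimate $\mathbb P(Y^1=1\mid Y^0=0)=0.275$ and $\mathbb P(Y^1=1\mid Y^0=1)=0.946$. The fitted relation between untreated survival $p$ and treated survival $q$ is $q=0.275+0.671p$. We treat this line as known and compare the three partitions of Example 4.

Conditioning on $Y^1$ is infeasible, because it requires a slope of absolute value at least one. Conditioning on $\mathbb I(Y^0\ne Y^1)$ means that trials differ only in the fraction of patients whose outcome the treatment changes. The two classes lie where the fitted line meets $q=p$ and $q=1-p$, namely at $p=0.836$ and $p=0.434$. Trials between these points fit this assumption exactly as well as (1). At $p=2/3$, the implied laws are as follows.

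| Conditioning variable | Dies under both | Benefits | Harmed | Survives under both |
|---|---|---|---|---|
| $Y^0$ | 0.242 | 0.092 | 0.036 | 0.631 |
| $\mathbb I(Y^0\ne Y^1)$ | 0.095 | 0.238 | 0.183 | 0.484 |

The harm rates differ fivefold. Choosing between them requires a scientific argument, such as the interpretation of $Y^0$ as prognosis.

## 7. Conclusion

Among regular assumptions that are stable under mixing, the assumption of Wu and Mao is optimal in the number of trials and has no unrestrictive analogue for three arms. Multi-arm analyses within this class must restrict the joint law or aim at a smaller target, and Theorem 1 says by how much. Our results concern finite outcomes without covariates, and they do not cover nonlinear invariances such as a common odds ratio.

# Supplementary Material

## S1. Technical Proofs

We use two standard facts. The Hausdorff dimension of a countable union is the supremum of the dimensions, and a $\gamma$-Hölder map multiplies dimension by at most $1/\gamma$.

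For $x\in\mathbb R^s$, write $\bar x=(1,x^\top)^\top$. Let $z(P)\in[0,1]^D$ list the probabilities of the response types with at least two nonzero coordinates. Then $(\mu,z)$ is an affine coordinate system on $\Delta$.

### S1.1. Proof of Theorem 1

**Lemma S1.** Suppose Assumption 1 holds. Suppose also that either Condition 1(i) holds and $\gamma=1$, or $\tau(\mathbf P)$ has an estimator with error $O_{\mathbb P}(n^{-\gamma/2})$ throughout $\mathcal M$. For each $s$ there are countably many *charts*. Each consists of a splitting $\mu=(x,y)\in\mathbb R^s\times\mathbb R^{d-s}$ of the coordinates, a set $\mathcal B\subseteq\mathbb R^{(d-s)\times(s+1)}$, and a $\gamma$-Hölder matrix-valued map $C$ on $\mathcal B$. They have the following properties.

(a) For every $\mathbf P\in\mathcal M$ of spread $s$, some chart and some $B\in\mathcal B$ satisfy $y_g=B\bar x_g$ and $\tau(P_g)=C(B)\bar x_g$ for all $g$.

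(b) For every $B\in\mathcal B$, the set $\{(x,B\bar x):x\in\mathbb R^s\}$ is the affine hull of the margins of some configuration in $\mathcal M$.

*Proof.* **Step 1.** We show that $f:\mu(\mathbf P)\mapsto\tau(\mathbf P)$ is well defined, and that its domain is a countable union of pieces on which it is $\gamma$-Hölder.

Under Condition 1(i), $f$ is semialgebraic. Its domain is then a finite union of $C^1$ submanifolds on each of which $f$ is $C^1$ (van den Dries, 1998, Chapter 7). On each it is locally Lipschitz, which suffices.

In the other case we use Le Cam's two-point argument. For an integer $N$, let $\mathcal M_N$ contain the configurations in $\mathcal M$ whose nonzero marginal probabilities are all at least $1/N$ and for which

$$\Pr\{\|\hat\tau_n-\tau(\mathbf P)\|\le Nn^{-\gamma/2}\}\ge3/4\quad\text{for all }n\ge1. \tag{S1}$$

These sets increase to $\mathcal M$. Take $\mathbf P,\mathbf P'\in\mathcal M_N$ with the same zero marginal probabilities, and let $\delta$ be the Euclidean distance between their full lists of marginal probabilities. The Kullback–Leibler divergence between the two laws of the data is at most $nN\delta^2$.

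If $nN\delta^2\le1/4$, Pinsker's inequality puts their total variation distance below $1/2$. The events in (S1) for $\mathbf P$ and $\mathbf P'$ must then intersect, so

$$\|\tau(\mathbf P)-\tau(\mathbf P')\|\le2Nn^{-\gamma/2}.$$

When $\delta=0$, letting $n\to\infty$ shows that $f$ is well defined. When $0<\delta^2\le1/(4N)$, the choice $n=\lfloor1/(4N\delta^2)\rfloor$ gives the bound $2N(8N)^{\gamma/2}\delta^\gamma$. Dividing each $\mu(\mathcal M_N)$ by zero pattern and into sets of small diameter gives the pieces.

**Step 2.** Fix $\mathbf P\in\mathcal M$ of spread $s$. Let $\mathcal O$ be the set of strictly positive row-stochastic matrices in a small open ball about the identity, chosen so that each is invertible and $\Lambda\mathbf P\in\mathcal M$. This set is nonempty and open in the affine space of matrices with unit row sums.

Suppose $\sum_gb_g=0$ and $\sum_gb_g\mu(P_g)=0$. Adding a small multiple of $b^\top$ to the first row of some $\Lambda\in\mathcal O$ keeps it in $\mathcal O$ and leaves $\mu(\Lambda\mathbf P)$ unchanged. Identification forces $\sum_gb_g\tau(P_g)=0$.

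Choose a splitting in which $x$ is a coordinate system on the affine hull of the margins. Then the $\bar x_g$ span $\mathbb R^{s+1}$, and $y_g=B\bar x_g$ for a unique $B$. By the previous paragraph, every linear relation among the $\bar x_g$ also holds among the $\tau(P_g)$. Hence $\tau(P_g)=C_0\bar x_g$ for a unique $C_0$. By linearity, the same $B$ and $C_0$ serve for $\Lambda\mathbf P$ whenever $\Lambda\in\mathcal O$.

**Step 3.** Let $X$ have rows $x_g^\top$. The map $\Lambda\mapsto\Lambda X$, from matrices with unit row sums to $\mathbb R^{m\times s}$, is affine and onto, hence open. So some $\Lambda\in\mathcal O$ makes $X'=\Lambda X$ rational. The rows $x'_g$ still span $\mathbb R^s$ affinely.

Index the charts by a splitting, a rational $X'$ with affinely spanning rows, and a piece from Step 1. Let $\mathcal B$ contain those $B$ for which $(x'_g,B\bar x'_g)_g$ lies in the piece. Let $C(B)$ be the least-squares coefficient of $f((x'_g,B\bar x'_g)_g)$ on the $\bar x'_g$. This coefficient is a fixed linear function of the value of $f$, so $C$ is $\gamma$-Hölder. Property (b) holds by construction. Property (a) follows from Step 2, since $C(B)=C_0$ in a chart containing $\mu(\Lambda\mathbf P)$. ∎

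*Proof of Theorem 1.* Apply Lemma S1 with $\gamma=1$. The second set in the theorem is covered by the images of countably many locally Lipschitz maps

$$(B,x)\mapsto(x,B\bar x,C(B)\bar x). \tag{S2}$$

Their domains lie in a space of dimension $(d-s)(s+1)+s=d+s(d-s)$. Fixing $\nu=(x,y)$ fixes $x$ and confines $B$ to the affine space $\{B:B\bar x=y\}$, which has dimension $s(d-s)$. This gives the first bound. ∎

### S1.2. Proof of Theorem 2

We use the topological Tverberg theorem for manifolds (Volovikov, 1996; Blagojević et al., 2011, Theorem 1.2). Let $t$ be prime, $e\ge1$, and $N\ge(t-1)(e+1)$. Then every continuous map from the $N$-simplex to an $e$-dimensional manifold takes a common value at $t$ points lying in pairwise disjoint faces.

(a) For $Q\in\Delta$, put $Q_\varepsilon=(1-\varepsilon/2)Q+(\varepsilon/2)Q_*$, where $Q_*$ is uniform. By Condition 2,

$$F(Q)=\big(\mu(Q_\varepsilon),\ \mu(L(Q_\varepsilon))\big)$$

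is a continuous map into $\mathbb R^d\times\mathrm{Gr}(s,d)$, where $\mathrm{Gr}(s,d)$ is the manifold of $s$-dimensional subspaces of $\mathbb R^d$. The dimension $e$ of this product satisfies $e+1=(s+1)(d+1-s)$. Since $\Delta$ has dimension $k^J-1$, there are laws $Q^1,\dots,Q^t$ with disjoint supports and a common value $F(Q^i)=(\nu,W)$. The laws $Q^i_\varepsilon$ have pairwise total variation distance $1-\varepsilon/2$.

Choose $b_1,\dots,b_m$ that span $W$ affinely. Let $h^i_g\in L(Q^i_\varepsilon)$ be the unique vector with $\mu(h^i_g)=b_g$, and set

$$P^i_g=Q^i_\varepsilon+\eta h^i_g.$$

For small $\eta>0$, Condition 2(i) puts each $\mathbf P^i$ in $\mathcal M$, and all pairwise distances exceed $1-\varepsilon$. The margins $\nu+\eta b_g$ do not depend on $i$.

(b) Restrict $F$ to symmetric laws. They form a simplex of dimension $(k-1)(k+2)/2$, whose disjoint faces consist of laws with disjoint supports.

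Let $E_+$ and $E_-$ be the eigenspaces of the map on $\mathbb R^d$ that exchanges the arms. Each has dimension $k-1$. For symmetric $Q$, the value $F(Q)=(\nu,W)$ has $\nu\in E_+$, and $W$ is invariant under the exchange. Thus $W=W_+\oplus W_-$ with $W_\pm\subseteq E_\pm$. The orthogonal projections onto $W_\pm$ vary continuously with $Q$, so their ranks $s_\pm$ are constant.

The restricted map therefore takes values in $E_+\times\mathrm{Gr}(s_+,k-1)\times\mathrm{Gr}(s_-,k-1)$. This manifold has dimension at most

$$k-1+\frac{(k-1)^2}{2}<\frac{(k-1)(k+2)}2.$$

The Tverberg theorem applies with $t=2$, and the construction in (a) completes the proof. ∎

### S1.3. Proof of Theorem 3

(a) Suppose $\gamma>\gamma^*$. Apply Lemma S1 with $\tau=z$, and extend each Hölder map $C$ to the closure of $\mathcal B$. The union of the images of (S2), over all spreads and charts, is then $\sigma$-compact. It contains $(\mu(P),z(P))$ for every admitted law. As in the proof of Theorem 1, its section at any $\nu$ has dimension at most $\max_ss(d-s)/\gamma<D$. By Fubini's theorem the union is null, so the model is not unrestrictive.

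(b) Let $s$ attain $\gamma^*$, and put $p=s(d-s)$, so that $1\le p\le D$. We first construct a $\gamma$-Hölder map $\Psi:\mathbb R^p\to\mathbb R^D$ whose image contains $[0,1]^D$. We use the classical digit construction of space-filling maps.

For an integer $\ell\ge2$, let $b=2\ell^D$. Let $\mathcal C\subset[0,1]$ consist of the numbers having a base-$b$ expansion with only even digits. The vector of $i$th digits of a point of $\mathcal C^p$ has $\ell^{Dp}$ possible values. Identify these with $\{0,\dots,\ell^p-1\}^D$, and read the result as the $i$th base-$\ell^p$ digits of a point of $[0,1]^D$. This defines a surjection.

Two inputs that first differ at digit $i$ are at least $b^{-i}$ apart in the maximum norm, while their images are at most $\ell^{-p(i-1)}$ apart. The map is therefore Hölder with exponent $p\log\ell/\log(2\ell^D)$, which exceeds $\gamma$ for large $\ell$. Since $\gamma<1$, each coordinate has a $\gamma$-Hölder extension to $\mathbb R^p$ (McShane, 1934).

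Now fix a splitting $\mu=(x,y)$. Let $\mathcal M$ consist of the configurations in which the $x_g$ span $\mathbb R^s$ affinely and

$$y_g=\alpha+\beta x_g,\qquad z(P_g)=\Psi(\beta)\qquad\text{for all }g,$$

for some vector $\alpha$ and some $(d-s)\times s$ matrix $\beta$. Invertible mixing preserves these requirements, so Assumption 1 holds.

Given a strictly positive $P$, choose $\beta$ with $\Psi(\beta)=z(P)$ and then choose $\alpha$ to fit $\mu(P)$. Setting $P_1=P$ and taking nearby affinely spanning $x_g$ shows that $P$ is admitted. Finally, the empirical margins $\hat\mu_g$ and the least-squares slope $\hat\beta$ have error $O_{\mathbb P}(n^{-1/2})$. Hence $(\hat\mu_g,\Psi(\hat\beta))$ estimates the coordinates of $P_g$ with error $O_{\mathbb P}(n^{-\gamma/2})$. ∎

### S1.4. Proof of Theorem 4

The "if" direction is immediate. Conversely, let a polynomial $F$ vanish on the configurations in $\mathcal M$ of spread $s=k-1$. By Corollary 1, $\mathcal L_{k-1}$ is not null. With $\tau=z$, the maps (S2) are locally Lipschitz between subsets of spaces of the same dimension $k^2-1$. Some chart must therefore have a non-null set $\mathcal B$.

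Fix $B\in\mathcal B$ and take $\mathbf P$ from Lemma S1(b). For $\Lambda\in\mathcal O$, the configurations $\Lambda\mathbf P$ lie in $\mathcal M$ and have spread $k-1$. By Step 3 of that lemma, their $x$-coordinates fill an open set. Hence $F((x_g,B\bar x_g)_g)$ is the zero polynomial in $(x_g)_g$.

The coefficients of this polynomial are polynomials in $B$ that vanish on a non-null set, so they vanish identically. Thus $F$ vanishes on every tuple lying in the graph of an affine function of $x$. Such tuples are dense among those lying in a $(k-1)$-dimensional affine subspace, and continuity finishes the proof. ∎

### S1.5. Proof of Theorem 5

For a real $k\times k$ table $T$, let $M(T)$ be its vector of row and column sums. These vectors form a space $H$ of dimension $2k-1$. Let $W_u$ be the image under $M$ of the tables supported on $\Omega_u$, and put $v_u=M(K_u)$. The rank formula for the incidence matrix of a bipartite graph gives

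$$\dim\sum_{u\in S}W_u=2k-\kappa(S). \tag{S3}$$

**Lemma S2.** Let $P_g=\sum_uw_{gu}K_u$ with all $w_{gu}>0$. Suppose that, for some $u$, there is a nonzero table $T=h+\sum_{c\ne u}t_cK_c$ with $M(T)=0$ and $\operatorname{supp}h\subseteq\operatorname{supp}K_u$. Then there are other configurations, arbitrarily close to $\mathbf P$, that satisfy Assumption 2 and have the same margins.

*Proof.* Take

$$P'_g=P_g+\eta w_{gu}T=w_{gu}(K_u+\eta h)+\sum_{c\ne u}(w_{gc}+\eta w_{gu}t_c)K_c.$$

For small $\eta\ne0$, this table is nonnegative, differs from $P_g$, and has the same row and column sums. Its conditional law on each class does not depend on $g$. ∎

*Proof of Theorem 5.* (a) Suppose a strictly positive configuration is determined. By Lemma S2, for each $u$, the images under $M$ of the cells of $\Omega_u$ and the vectors $v_c$, $c\ne u$, are together linearly independent in $H$. Hence $|\Omega_u|\le2k-r$. Summing over $u$ gives

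$$k^2\le r(2k-r)=k^2-(k-r)^2.$$

So $r=k$ and every class has $k$ cells. For $u\in S$, the same independence shows that the dimension in (S3) is at least $k+|S|-1$. This is Condition 3.

(b) Taking $|S|=1$ gives $|\Omega_u|\ge\dim W_u\ge k$. There are $k$ classes and $k^2$ cells, so equality holds. In particular, $M$ is injective on tables supported on $\Omega_u$.

Fix $u$. By (S3) and Condition 3, the cells of any $j$ other classes span at least $j$ dimensions in $H/W_u$. Rado's (1942) theorem states that finite sets of vectors have linearly independent representatives if, for every $j$, any $j$ of the sets together span at least $j$ dimensions. We can therefore select one cell from each other class to form a basis of the $(k-1)$-dimensional space $H/W_u$.

The determinant $\delta_u(K)$ of $(v_c)_{c\ne u}$ in $H/W_u$ is a polynomial in $K$. It is nonzero when the $K_c$ are point masses at the selected cells. Hence, for almost every $K$, all the $\delta_u(K)$ are nonzero. For such $K$, the vectors $v_1,\dots,v_k$ are independent, and their span $R$ satisfies

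$$R\cap W_u=\mathbb Rv_u\quad\text{for all }u.$$

If $w$ has rank $k$, then $R$ is the span of the observed vectors $M(P_g)$. Let $(w',K')$ be another representation with the same margins. The $k$ vectors $v'_u=M(K'_u)$ span a space containing $R$, so they span $R$. Thus $v'_u\in R\cap W_u$, and normalization gives $v'_u=v_u$. Injectivity gives $K'_u=K_u$, and independence gives $w'=w$. ∎

### S1.6. Proof of Theorem 6

Sufficiency is Theorem 2 of Wu and Mao (2025) and its mirror image. For necessity, take any two rows and two columns. Let $T$ equal $+1$ on one diagonal of the resulting square, $-1$ on the other, and zero elsewhere. Then $M(T)=0$. Call a class *mixed* if $T$ takes both signs on it.

Suppose at most one class is mixed. Let $u$ be that class, or any class if none is mixed. On each class meeting the square, take $K_c$ proportional to $|T|$, and choose the other $K_c$ arbitrarily. Take $w$ strictly positive and of rank $r$. Lemma S2 gives a nearby configuration with the same margins, whose weight matrix still has rank $r$. This contradicts identification.

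Every square thus has two mixed classes, each containing one positive and one negative cell. So the partition splits every square either into its two rows or into its two columns.

Two squares that share a side are split in the same way, because the split is decided by whether the two shared cells belong to one class. Any two squares are linked by changing one row or one column at a time. Hence either all squares are split into rows or all are split into columns. The classes are accordingly the rows or the columns of $\Omega$. ∎
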